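# RARE EXITS OF MULTIVARIATE RANDOM WALKS FROM CONVEX SETS: SEQUENTIAL IMPORTANCE SAMPLING WITH DEPTH RESAMPLING

Claude

*Autonomous unpublished manuscript*

## Abstract

Let $S_n$ be a random walk in a fixed dimension $d$, with i.i.d. increments of arbitrary law. We study the simulation of its probability of leaving convex sets, when this probability is at least $\delta$. The number of membership tests needed at time $n$ is determined, up to powers and a logarithm, by a single quantity $T_n(\delta)$, a regularized mean of the reciprocal halfspace depth of $S_n$. Our main theorem is the distribution-free inequality
$$T_n(\delta)\le [2T_1(\delta/n)]^C\exp\{C(\log\log\delta^{-1})^2\},\qquad 0<\delta\le e^{-3},$$
where $C$ depends only on $d$. Hence $\delta^{-o(1)}$ tests suffice at all times polynomial in $1/\delta$ if and only if they suffice at time 1. We also give a resampling procedure that learns the depth as it runs. Given a suitable importance sampler for one increment, it estimates exit and first-passage probabilities without any asymptotic approximation. For nonsingular Gaussian or Student copulas with arbitrary marginals, $n(n/\delta)^{o(1)}$ sample paths suffice for a fixed relative accuracy and confidence level.

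*Keywords:* Efficient simulation; halfspace depth; heavy-tailed distributions; multivariate random walks; sequential Monte Carlo

2020 Mathematics Subject Classification: Primary 65C05; Secondary 60G50, 60D05

## 1. Introduction

Let $X,X_1,X_2,\dots$ be i.i.d. in $\mathbf R^d$ and let $S_n=X_1+\dots+X_n$. Significance levels of likelihood ratio tests, and ruin probabilities for several lines of business, often have the form
$$p=P\{g(S_n/n)\ge b\},\qquad \alpha=P\Big\{\max_{n_0\le k\le n}kg(S_k/k)\ge b\Big\},\tag{1.1}$$
with $g:\mathbf R^d\to\mathbf R$ convex. Direct Monte Carlo needs about $1/\alpha$ runs to estimate $\alpha$ with a given relative accuracy. A method that needs $\alpha^{-o(1)}$ runs is *logarithmically efficient*.

Chan, Deng and Lai [5] used sequential importance sampling with resampling (SISR) to obtain *linear efficiency*, meaning $O(n)$ sample paths, for several classes of heavy-tailed walks on the line. They proposed (1.1) as an extension. Their general variance bound requires a two-sided approximation to the conditional probability of the event given the current state, that is, to Doob's $h$-function. In several dimensions such approximations are available mainly under exponential moments or multivariate regular variation. They are much harder to find when the coordinates are dependent and have tails of different types.

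In this paper we replace the approximation by an inequality that holds for every increment law. Call a Borel set an *exit set* if it is a union of closed halfspaces. Complements of open or closed convex sets are exit sets. Both probabilities in (1.1) therefore have the form
$$\alpha=P\{S_k\in E_k\text{ for some }1\le k\le n\},\tag{1.2}$$
with exit sets $E_k$, some of which may be empty. For a finite measure $\mu$, Tukey's depth [20] is
$$D_\mu(x)=\inf\{\mu(H):H\text{ is a closed halfspace containing }x\}.$$
Let $\mu_k$ be the law of $S_k$ and let $D_k=D_{\mu_k}$. We shall see that the probability of an exit at time $k$ or later, given $S_k=x$, is at most $\alpha/D_k(x)$. This suggests resampling with weights $1/(D_k+\delta)$, where $\delta$ is the smallest probability of interest. The price is the normalizing constant
$$T(\mu,\delta)=\int\frac{d\mu}{D_\mu+\delta},\qquad T_k(\delta)=T(\mu_k,\delta).$$

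The central question is how $T_n$ grows with $n$. The elementary inequality $D_{k+1}(x+y)\ge D_k(x)D_1(y)$ gives only $T_n\le(3T_1)^n$. We prove a bound in which $n$ enters solely through the level $\delta/n$ at which one increment is examined. No moment, smoothness or tail condition is imposed.

In Section 2 we describe the SISR procedure and bound its error in terms of the $T_k$. Section 3 proves the bound on $T_n$ by truncation and tilting. In Section 4 we show that every method based on membership tests must pay a power of $T_n$, up to a logarithm. This identifies the increment laws for which logarithmically efficient testing is possible. Section 5 gives examples and discusses related work.

Throughout, $0<\delta\le e^{-3}$ and $L=\log(1/\delta)$. Positive constants $C,c$ depend only on $d$ unless stated otherwise, and may change from line to line. We write $\mu(f)=\int f\,d\mu$.

The mass of a closed halfspace is upper semicontinuous in its parameters. Hence $\{D_\mu<s\}$ is an open exit set, and it is the union of the halfspaces with rational parameters and mass less than $s$. For a probability measure, splitting the range of $D_\mu$ at the points $2^i\delta$ gives
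$$\tfrac12\le T(\mu,\delta)\le 4L\sup_{s\ge\delta}\frac{\mu\{D_\mu<s\}}{s}.\tag{1.3}$$

We use the following case of the Vapnik–Chervonenkis theorem [21].

**(VC)** Consider the Boolean combinations of at most $C$ halfspaces in dimension at most $d+1$. Let $\nu$ be a probability measure and $0<\epsilon<1/2$. If $N\ge C'\epsilon^{-3}$, then with positive probability the empirical measure of $N$ independent draws from $\nu$ differs from $\nu$ by at most $\epsilon$ on all these sets.

## 2. SISR with resampling by depth

The only access to the increment law is through a *one-step sampler*. This is a random pair $(Y,\rho)$ such that, for some $\tau\ge2$,
$$E[\rho f(Y)]=Ef(X)\ \text{ for all Borel }f\ge0,\qquad 0<\rho\le\tau\,[D_1(Y)+\delta].\tag{2.1}$$
Condition (2.1) implies $T_1(\delta)\le\tau$. Conversely, importance sampling from the law proportional to $\mu_1/(D_1+\delta)$ satisfies (2.1) with $\tau=\max\{2,T_1(\delta)\}$. Explicit samplers are given in Section 5.

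Fix integers $R\le m$. At stage $k$ there are $m$ paths, with endpoints $x_k^{(j)}$ and weights $w_k^{(j)}$. Initially $x_0^{(j)}=0$ and $w_0^{(j)}=1/m$. Let $\hat\mu_k$ put mass $w_k^{(j)}$ at $x_k^{(j)}$ for $j\le m$. Let $\tilde\mu_k$ put mass $(m/R)w_k^{(j)}$ at $x_k^{(j)}$ for $j\le R$. For $k=0,\dots,n-1$, carry out the following steps.

1. **Depth estimation.** Put $\hat D_k=D_{\tilde\mu_k}+\delta$ and $W_k=\hat\mu_k(1/\hat D_k)$.
2. **Resampling.** Independently for $j=1,\dots,m$, choose a parent $i$ with probability $w_k^{(i)}/[W_k\hat D_k(x_k^{(i)})]$.
3. **Importance sampling.** For each $j$, draw a fresh pair $(Y,\rho)$ and extend the parent's path by
$$x_{k+1}^{(j)}=x_k^{(i)}+Y,\qquad w_{k+1}^{(j)}=W_k\hat D_k(x_k^{(i)})\rho/m.$$

The sets $E_k$ play no part in these steps. Let $Z_k$ be the total weight of the stage-$k$ paths that lie in $E_k$ at time $k$ and lay outside $E_l$ at each time $1\le l<k$. Estimate (1.2) by
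$$\hat\alpha=Z_1+\dots+Z_n.$$

To analyze $\hat\alpha$, let $\mathcal H$ be the class of Borel functions $h:\mathbf R^d\to[0,1]$ such that
$$h(x)D_\mu(x)\le\mu(h)\quad\text{for all }x\text{ and all finite measures }\mu.$$
It contains the indicators of exit sets, including the constant 1, and is closed under translations and mixtures. In particular it is preserved by the operator $\Pi h(x)=Eh(x+X)$. Let $\mathcal F_k$ be generated by the simulation up to stage $k$.

**Lemma 1.** *Given $\mathcal F_k$, the pairs $(x_{k+1}^{(j)},w_{k+1}^{(j)})$ are i.i.d., and $mw_{k+1}^{(j)}f(x_{k+1}^{(j)})$ has mean $\hat\mu_k(\Pi f)$ for $f\ge0$. For $h\in\mathcal H$,*
$$mw_{k+1}^{(j)}h(x_{k+1}^{(j)})\le\tau W_k\,[\tilde\mu_k(\Pi h)+\delta\tilde\mu_k(1)+2\delta].\tag{2.2}$$

*Proof.* The first assertion follows from (2.1) and the definition of the weights. Let $x$ be the parent's endpoint. Since $h(x+\cdot)\in\mathcal H$, (2.1) gives $\rho h(x+Y)\le\tau[\Pi h(x)+\delta]$. Since $\Pi h$ and 1 belong to $\mathcal H$,
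$$\hat D_k(x)[\Pi h(x)+\delta]\le\tilde\mu_k(\Pi h)+\delta\tilde\mu_k(1)+2\delta.$$
Together these give (2.2). ∎

**Theorem 1.** *Assume (2.1), and let $T=\max\{\tau,T_1(\delta),\dots,T_n(\delta)\}$. For any exit sets $E_1,\dots,E_n$, the estimate $\hat\alpha$ is unbiased. If $0<\epsilon,\eta<1$ and*
$$R\ge CT^6\log(nLT/\eta),\qquad m\ge nR/\epsilon^2,$$
*then*
$$P\{|\hat\alpha-\alpha|>\epsilon(\alpha+\delta)\}\le\eta.\tag{2.3}$$
*The procedure uses $nm$ draws of $(Y,\rho)$, at most $nm$ membership tests, and $nmR^C$ arithmetic operations.*

*Proof.* Define
$$h_k(x)=P\{x+S_{l-k}\in E_l\text{ for some }k\le l\le n\},\qquad h_{n+1}=0.$$
A finite union of translated exit sets is an exit set, so $h_k\in\mathcal H$. Moreover,
$$h_k=\mathbf I_{E_k}+\mathbf I_{E_k^c}\Pi h_{k+1},\qquad \mu_{k-1}(\Pi h_k)=\mu_k(h_k)\le\alpha.$$
Let $I_k^{(j)}$ indicate that the $j$th stage-$k$ path has made no exit before time $k$. Put $M_0=\alpha$ and
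$$M_k=\sum_{l<k}Z_l+\sum_{j=1}^m w_k^{(j)}I_k^{(j)}h_k(x_k^{(j)}).$$
The calculation of the mean in Lemma 1, restricted to parents that have not exited, and the recursion for $h_k$ show that $M_k$ is a martingale. Since $M_n=\hat\alpha$, the estimate is unbiased.

Given $\mathcal F_{k-1}$, the difference $M_k-M_{k-1}$ is an average of $m$ centered i.i.d. variables. By (2.2), their range has length at most $CT^2(\alpha+\delta)$ on the event
$$A_k=\{W_{k-1}\le9T,\ \tilde\mu_{k-1}(\Pi h_k)\le2(\alpha+\delta),\ \tilde\mu_{k-1}(1)\le3\}\in\mathcal F_{k-1}.$$
The Azuma–Hoeffding inequality gives
$$P\Big\{\Big|\sum_{k=1}^n\mathbf I_{A_k}(M_k-M_{k-1})\Big|>\epsilon(\alpha+\delta)\Big\}\le2\exp\{-cm\epsilon^2/(nT^4)\}.$$
By Lemmas 2 and 3 below, some $A_k$ fails with probability at most $Cn^2LT^Ce^{-cR/T^6}$. This proves (2.3).

The depth of a point with respect to $R$ weighted points can be found in $R^C$ operations, by enumerating the sign patterns of $R$ linear forms. This gives the operation count. ∎

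Let $\zeta$ be the first stage $k$ at which $W_k>9T$. Note that $W_0\le1$.

**Lemma 2.** *Suppose $m\ge nR$. Let $l\le n$, $h\in\mathcal H$, $0\le f\le h$, $a\ge\mu_l(h)+\delta$ and $0<\epsilon\le1$. The probability that $\zeta\ge l$ and*
$$\max\{|\hat\mu_l(f)-\mu_l(f)|,\ |\tilde\mu_l(f)-\mu_l(f)|\}>\epsilon a$$
*is at most $12n\exp(-cR\epsilon^2/T^4)$.*

*Proof.* For $\phi=f,h,1$, put $a_\phi=a,a,1$ respectively, and let $\phi_k=\Pi^{l-k}\phi$. Call stage $k\le l$ *good* if both $\hat\mu_k(\phi_k)$ and $\tilde\mu_k(\phi_k)$ are within $\epsilon a_\phi$ of $\mu_l(\phi)$, for all three $\phi$. At stage 0 these errors vanish. Let $\zeta'$ be the first stage that is not good or has $W_k>9T$.

For $k<\zeta'$, (2.2) bounds $mw_{k+1}^{(j)}\phi_{k+1}(x_{k+1}^{(j)})$ by $54T^2a_\phi$. The differences
$$\hat\mu_{k+1}(\phi_{k+1})-\hat\mu_k(\phi_k),\qquad \tilde\mu_{k+1}(\phi_{k+1})-\hat\mu_k(\phi_k)$$
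are averages of $m$ and of $R$ such variables, conditionally centered. Multiply them by $\mathbf I_{\{k<\zeta'\}}$.

On $\{\zeta'\ge k\}$, each error at stage $k$ is a sum of at most $n$ differences of the first kind and at most one of the second. By Azuma–Hoeffding, such a sum exceeds $\epsilon a_\phi$ in absolute value with probability at most
$$2\exp\Big\{-\frac{c\epsilon^2}{T^4(n/m+1/R)}\Big\}.$$
On the event in the lemma, $\zeta'\le l$ and stage $\zeta'$ is not good. Summing over the stages, the three functions and the two measures completes the proof. ∎

**Lemma 3.** *If $m\ge nR$, then $P\{\zeta<n\}\le Cn^2LT^C\exp(-cR/T^6)$.*

*Proof.* We first record a bracketing property of halfspaces; compare [4, 9]. Let $\nu$ be a finite measure and $0<\epsilon<1/2$. There is a family of at most $\epsilon^{-C}$ sets such that every closed halfspace $H$ contains a member $B$ with
$$\nu(H\setminus B)\le\epsilon\,\nu(\mathbf R^d).\tag{2.4}$$

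To see this, write $\bar y=(1,y)$ and $H_u=\{y:\langle u,\bar y\rangle\ge0\}$ for $u\in\mathbf R^{d+1}$. Say that $y$ *separates* $u_1,\dots,u_i$ if the numbers $\langle u_1,\bar y\rangle,\dots,\langle u_i,\bar y\rangle$ include both a positive and a negative one. By (VC), there are $C\epsilon^{-3}$ points with the following property for $i\le d+1$. If none of them separates $u_1,\dots,u_i$, then the set of all separating points has mass at most $\epsilon\nu(\mathbf R^d)$.

The hyperplanes $\bar y^\perp$ of these points, together with the coordinate hyperplanes, divide $\mathbf R^{d+1}$ into pointed cones with at most $\epsilon^{-C}$ extreme rays in total. By Carathéodory's theorem, every $u\ne0$ is a combination, with positive coefficients, of at most $d+1$ extreme rays $u_1,\dots,u_i$ of one cone. The set $B=H_{u_1}\cap\dots\cap H_{u_i}$ lies in $H_u$, and every point of $H_u\setminus B$ separates these rays. None of the chosen points does, so (2.4) holds.

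Now fix $1\le l<n$ and $s=2^i\delta\le1$, with $i\ge0$. The function $f_s=s/(D_l+s)$ belongs to $\mathcal H$, because each $\{f_s>t\}$ is an exit set. The measure $\nu=f_s\mu_l$ has mass at most $sT$. If $\mu_l(H)\ge s$, then $\nu(H)\ge s/2$, since $D_l\le\mu_l(H)$ on $H$. By (2.4) with $\epsilon=1/(8T)$, such an $H$ contains one of $T^C$ fixed sets $B$ with $\nu(B)\ge3s/8$.

Apply Lemma 2 with $h=f_s$, $a=2sT$ and $\epsilon=1/(16T)$, to $f=f_s$ and to each $f=\mathbf I_Bf_s$. Do this for every $s$. On $\{\zeta\ge l\}$, outside an event of probability $CnLT^Ce^{-cR/T^6}$, we obtain
$$\tilde\mu_l(H)\ge s/4\ \text{ whenever }\mu_l(H)\ge s,\qquad \hat\mu_l(f_\delta)\le\delta(T+\tfrac18).$$
The first statement gives $\hat D_l\ge(D_l+\delta)/8$ everywhere. The second then gives $W_l\le8T+1\le9T$, so $\zeta\ne l$. Summing over $l$ proves the lemma. ∎

## 3. Bounding the reciprocal depth by truncation and tilting

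**Theorem 2.** *For every increment law on $\mathbf R^d$, every $n\ge1$ and every $0<\delta\le e^{-3}$,*
$$T_n(\delta)\le[2T_1(\delta/n)]^C\exp\{C(\log L)^2\}.\tag{3.1}$$

Section 3.1 proves a bound that is adequate for $O(L)$ summands. Section 3.2 shows that only $O(L)$ increments of a long walk need individual treatment.

### 3.1. Sums of few increments

**Lemma 4.** *Let $U$ be a sum of $r\ge1$ independent vectors with common law $\lambda$, and let $D_U$ be the depth for the law of $U$. For $s\ge\delta$,*
$$P\{D_U(U)<s\}\le s\,[2T(\lambda,\delta)]^C(rL)^{C\log(2r)}.$$

*Proof.* We may assume $s\le1/20$. The plan is to approximate a quantile of $\langle u,U\rangle$ by a procedure that examines $u$ only through $O(\log 2r)$ rounds of linear comparisons. We then count the possible outcomes.

Put $\theta=1/(3r)$. For a direction $u\ne0$, call two subprobability measures $G,G'$ *$j$-close* if
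$$G(H)\le e^{j\theta}[G'(H)+j\theta\delta],\qquad G'(H)\le e^{j\theta}[G(H)+j\theta\delta]$$
for all $H=\{y:\langle u,y\rangle\ge t\}$. The indices add when two such relations are composed. They also add under convolution, as one sees by replacing one factor at a time.

*Reduction to finite support.* Write $T=T(\lambda,\delta)$ and $\epsilon=\theta/4$. Let $\nu=\lambda/[T(D_\lambda+\delta)]$. Apply (VC), with accuracy $\epsilon/T$, to the pairs $(y,D_\lambda(y))$ under $\nu$. This gives $N\le C(rT)^3$ points $y_i$, with empirical measure $\nu_N$. Give $y_i$ mass $T[D_\lambda(y_i)+\delta]/N$, and call the resulting measure $\hat\lambda$. For every closed halfspace $H$,
$$|\hat\lambda(H)-\lambda(H)|=T\Big|\int_0^{\lambda(H)+\delta}(\nu_N-\nu)(H\cap\{D_\lambda+\delta>t\})\,dt\Big|\le\epsilon[\lambda(H)+\delta].$$
Hence $\lambda'=\hat\lambda/(1+2\epsilon)$ is a subprobability measure that is 1-close to $\lambda$ in every direction.

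*Rounding.* Let $s_j=e^{-j\theta}$, and let $J$ be the least index with $s_J\le\theta\delta$. Then $J\le1+3r\log(3r/\delta)$. Given a subprobability measure $G$ on a finite list of atoms, sort them by decreasing $\langle u,\cdot\rangle$, breaking ties by position in the list. For $1\le j\le J$, let $a_j$ be the first atom at which the cumulative mass reaches $s_j$, if there is one. Define $[G]_u$ by giving $a_j$ mass $s_j-s_{j+1}$ for $j<J$, and $a_J$ mass $s_J$. Undefined atoms are omitted.

This measure is 1-close to $G$. Indeed, let $H=\{\langle u,\cdot\rangle\ge t\}$. If $i$ is the least index with $a_i\in H$, then $[G]_u(H)\le s_i\le G(H)$. Conversely, let $j$ be the largest index for which $a_j$ is undefined or outside $H$, with $j=0$ if there is none. Then $G(H)\le s_j$. If $j=J$, this is at most $\theta\delta$. Otherwise $[G]_u(H)\ge s_{j+1}=e^{-\theta}s_j$.

*Doubling.* Define
$$G_1=[\lambda']_u,\qquad G_{2k}=[G_k*G_k]_u,\qquad G_{2k+1}=[G_{2k}*G_1]_u.$$
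By induction, $G_k$ is $(3k-1)$-close to $\lambda^{*k}$. Thus each of $G_r(H)$ and $P\{U\in H\}$ is at most $e$ times the sum of the other and $\delta$. In particular, $G_r$ has mass at least $e^{-1}-\delta>6s$.

Sort the atoms of $G_r$, and let $a$ be the first at which the cumulative mass reaches $6s$. Then
$$P\{\langle u,U-a\rangle\ge0\}\ge6s/e-\delta\ge s,\qquad P\{\langle u,U-a\rangle>0\}\le e(6s+\delta)\le20s.\tag{3.2}$$

*Counting directions.* Record the signs of the coordinates of $u$. In each sorting needed to compute $a$, record the signs of $\langle u,y-y'\rangle$ for all pairs of atoms. The first round involves at most $N^2+d$ linear forms. There are at most $1+2\log_2r$ further rounds. Each involves at most $J^4$ forms, which are determined by the earlier signs.

Since $k$ linear forms on $\mathbf R^d$ have at most $(2k+1)^d$ sign patterns, there are at most $(2N)^CJ^{C\log(2r)}$ possible records. The directions with a given record share the same point $a$. The closure of this set of directions is a pointed polyhedral cone with at most $(2NJ)^C$ extreme rays. By (3.2) and Fatou's lemma, each such ray $v$ satisfies
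$$P\{\langle v,U-a\rangle>0\}\le20s.$$

If $D_U(x)<s$, there is a direction $u$ with $P\{\langle u,U-x\rangle\ge0\}<s$. By (3.2), $\langle u,x-a\rangle>0$. Hence $\langle v,x-a\rangle>0$ for an extreme ray $v$ of the cone belonging to $u$. Summing over records and rays proves the lemma. ∎

### 3.2. Reduction of a long walk to a short one

The truncation region must have small exterior mass and must be adapted to all directions at once.

**Lemma 5.** *Let $F$ be a finite measure on $\mathbf R^d$ with mass greater than $d\beta$, where $\beta>0$. Let $\ell(u)$ be the least length of a closed interval $I$ with $F\{x:\langle u,x\rangle\notin I\}\le\beta$. There is a closed convex set $K$ with $F(K^c)\le d\beta$ whose width satisfies*
$$\omega(u):=\sup_{x,y\in K}\langle u,x-y\rangle\le d\,\ell(u)\quad\text{for all }u.$$

*Proof.* Tightness and Fatou's lemma show that the least length is attained and that $\ell$ is lower semicontinuous. We use induction on $d$, the case $d=0$ being trivial.

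If $\ell(u)=0$ for some $u\ne0$, a hyperplane carries all but at most $\beta$ of the mass. Restrict $F$ to it and apply the induction hypothesis. Restriction cannot increase $\ell$.

Otherwise $\{\ell\le1\}$ is compact and spans $\mathbf R^d$. Choose $u_1,\dots,u_d$ in this set to maximize $|\det(u_1,\dots,u_d)|$. By Cramer's rule, every $u$ equals $\sum c_iu_i$ with $|c_i|\le\ell(u)$. Take $K$ to be the intersection of the $d$ slabs given by shortest intervals for the $u_i$. ∎

The next lemma shows that a small shift of a threshold changes a tail probability by only a bounded factor, apart from an exponentially small error.

**Lemma 6.** *Let $Z,Z_1,\dots,Z_n$ be i.i.d. real variables, and let $0<p=M/n\le1/4$. Let $a$ and $b$ be quantiles of $Z$ of orders $p$ and $1-p$. Put $f(z)=\max\{a,\min(z,b)\}$ and $\sigma^2=\operatorname{Var}f(Z)$. Then $b-a\le\sigma\sqrt{2/p}$ and, for every $t$,*
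$$P\Big\{\sum Z_i\ge t-6\sigma/\sqrt p\Big\}\le6P\Big\{\sum Z_i\ge t\Big\}+Ce^{-cM}.\tag{3.3}$$

*Proof.* The variable $f(Z)$ has mass at least $p$ at each of $a$ and $b$, which gives the first assertion. For the second we may assume $\sigma>0$ and $M\ge1152$. Put
$$\Delta=6\sigma/\sqrt p,\qquad \gamma=4\Delta/(n\sigma^2).$$
Then $b-a\le\Delta/4$ and $\gamma(b-a)\le36/M$.

Take independent copies $Z_i'$ and let $\xi_i=[f(Z_i')-f(Z_i)]^+$. Independently for each $i$, replace $Z_i$ by $Z_i'$ with probability $\gamma\xi_i$. The resulting vector $(\tilde Z_i)$ has density
$$\Lambda=\prod_{i=1}^n\{1+\gamma[f(z_i)-Ef(Z)]\}$$
with respect to the law of $(Z_i)$. A replacement increases $Z_i$ by at least $\xi_i$.

Since $E\xi_i^2=\sigma^2$ and $\xi_i^2\le2\sigma^2/p$, Chernoff's bound gives $\sum\xi_i^2\ge n\sigma^2/2$, except with probability $e^{-M/16}$. Condition on values of the $Z_i$ and $Z_i'$ for which this holds. The sum of $\xi_i$ over the replaced indices has mean at least $2\Delta$, and variance at most $\Delta/4$ times its mean. By Chebyshev's inequality it is at least $\Delta$ with probability at least $1/2$. Therefore
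$$P\Big\{\sum Z_i\ge t-\Delta\Big\}\le2P\Big\{\sum\tilde Z_i\ge t\Big\}+e^{-M/16}.$$

Let $k=M/1152$. Using $1+x\le e^x$, and $e^x\le1+x+x^2$ for $|x|\le1$, we obtain
$$E\Lambda^k\le\exp(nk^2\gamma^2\sigma^2)=e^{k/2}.$$
Thus $E[\Lambda\mathbf I_{\{\Lambda>e\}}]\le e^{1-k/2}$, and
$$P\Big\{\sum\tilde Z_i\ge t\Big\}\le eP\Big\{\sum Z_i\ge t\Big\}+e^{1-k/2}.$$
This proves (3.3). ∎

*Proof of Theorem 2.* Write $F=\mu_1$, $\delta'=\delta/n$ and $T=T_1(\delta')$. Choose $M=C_0L\ge1$ so that the last term of (3.3) is at most $\delta$. If $n\le4dM+4$, then (3.1) follows from Lemma 4 and (1.3).

Suppose therefore that $n>4dM+4$, and put $p=M/n$. Let $K$ be given by Lemma 5 with $\beta=2p$. Let $\sigma(u)$ be the quantity in Lemma 6 for $Z=\langle u,X\rangle$. The two lemmas give
$$\omega(u)\le d\,\sigma(u)\sqrt{2/p}.\tag{3.4}$$

*Splitting the increment law.* Conditioning $F$ on $K^c$ alone could destroy depth. We therefore mark some points of $K$ as well. Define
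$$\pi(x)=\min\Big\{1,\ \mathbf I_{K^c}(x)+\frac1n+\frac1{nT[D_1(x)+\delta']}\Big\},\qquad q=F(\pi).$$
Then $1/n\le q\le(2dM+2)/n\le1/2$. Write
$$F=q\lambda+(1-q)F_0,\qquad \lambda=\pi F/q.$$
The probability measure $F_0$ is carried by $K$ and is at most $2F$.

On a closed halfspace $H$ we have $D_1\le F(H)$, so
$$q\lambda(H)\ge\frac{F(H)}{1+nT[F(H)+\delta']}.$$
The right side is increasing in $F(H)$. Since $q\delta\ge\delta'$, it follows that
$$q(D_\lambda+\delta)\ge\frac{D_1+\delta'}{1+nT(D_1+\delta')}.$$
Consequently
$$T(\lambda,\delta)\le\int\pi\Big(\frac1{D_1+\delta'}+nT\Big)dF\le(1+nq)T\le CLT.\tag{3.5}$$

Let $N$ be the number of increments drawn from $\lambda$. It is binomial with mean at most $CL$, so $P\{N>r_0\}\le\delta$ for some integer $r_0\le CL$. Given $N=r$, we have $S_n=U_r+V_r$. Here $U_r$ is a sum of $r$ draws from $\lambda$, and $V_r$ is an independent sum of $n-r$ draws from $F_0$.

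*Discretizing the unmarked sum.* Compute the variance of $\langle u,\cdot\rangle$ under $F_0$ from the difference of two independent copies. If both lie between the quantiles of Lemma 6, truncation does not change their difference. The contrary event has probability at most $8p$, and the difference is always at most $\omega(u)$ in absolute value. By (3.4),
$$\operatorname{Var}_{F_0}\langle u,\cdot\rangle\le4\sigma^2(u)+4p\,\omega^2(u)\le C\sigma^2(u).$$
Hence the seminorm
$$\|u\|=\big(n\operatorname{Var}_{F_0}\langle u,\cdot\rangle\big)^{1/2}+\omega(u)$$
is at most $C\sqrt n\,\sigma(u)$.

Maximizing a determinant as in Lemma 5, choose a basis $(e_i)$ modulo the kernel of this seminorm such that $\|e_i\|=1$ and every $u$ has coordinates of absolute value at most $\|u\|$. Linear forms in the kernel are constant on $K$. Each $\langle e_i,V_r-EV_r\rangle$ has variance at most 1 and is a sum of independent centered terms bounded by 1. By Bernstein's inequality, all these coordinates are at most $CL$ in absolute value, except with probability $\delta$.

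Divide this range into intervals of length $c/\sqrt M$, and intersect the resulting boxes with $(n-r)K$. We obtain at most $(CL^{3/2})^d$ cells. For small enough $c$, any two points $v,v'$ of one cell satisfy
$$|\langle u,v-v'\rangle|\le6\sigma(u)/\sqrt p\quad\text{for all }u.\tag{3.6}$$

*Recombining the sums.* Fix $r\le r_0$ and a cell $\Gamma$ with $b=P\{N=r,\ V_r\in\Gamma\}>0$. Let $x=y+v$ with $v\in\Gamma$. By (3.6) and Lemma 6, for every $u\ne0$,
$$bD_{U_r}(y)\le P\{\langle u,S_n-x\rangle\ge-6\sigma(u)/\sqrt p\}\le6P\{\langle u,S_n-x\rangle\ge0\}+\delta.$$
Thus, for $s\ge\delta$, the inequality $D_n(x)<s$ implies $D_{U_r}(y)<7s/b$.

By Lemma 4 and (3.5),
$$P\{D_{U_r}(U_r)<7s/b\}\le7Bs/b,\qquad B=(2T)^Ce^{C(\log L)^2}.$$
This also holds trivially for $r=0$. Each pair $(r,\Gamma)$ therefore contributes at most $7Bs$ to $P\{D_n(S_n)<s\}$, whatever the value of $b$. Summing gives
$$P\{D_n(S_n)<s\}\le2\delta+7(r_0+1)(CL^{3/2})^dBs.$$
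An application of (1.3) proves (3.1). ∎

## 4. Efficiency of the simulation schemes

### 4.1. A necessary and sufficient condition

Consider randomized procedures that know $\mu_n$ and $\delta$, and that learn about an exit set $E$ by testing whether points belong to it. The points may be chosen adaptively and anywhere in $\mathbf R^d$. Let $Q_n(\delta)$ be the least number of tests with which such a procedure can guarantee
$$P\big\{|\hat p-\mu_n(E)|\le\tfrac12[\mu_n(E)+\delta]\big\}\ge\tfrac23\quad\text{for every exit set }E.\tag{4.1}$$

We need Matoušek's partition theorem [17], in the following form. Let $r,k\ge2$ be integers. Any $rk$ distinct points in $\mathbf R^{d+1}$ can be partitioned into classes of between $k$ and $2k$ points, each contained in a relatively open simplex, so that every hyperplane crosses at most $Cr^{1-1/(d+1)}$ of the simplices. A hyperplane *crosses* a simplex if it meets it without containing it.

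**Theorem 3.** *For every increment law, every $n\ge1$ and every $0<\delta\le e^{-3}$,*
$$c\,[T_n(\delta)/L]^{1/(3d+3)}\le Q_n(\delta)\le\lceil12T_n(\delta)\rceil.$$

*Proof.* Omit the subscript $n$. For the upper bound, sample from $\mu/[T(D+\delta)]$. The unbiased estimate $T(D+\delta)\mathbf I_E$ is at most $T[\mu(E)+\delta]$. Its variance is therefore at most $T[\mu(E)+\delta]^2$, and Chebyshev's inequality applies.

For the lower bound, use (1.3) to choose $s\ge\delta$ with $\mu\{D<s\}=vs$ and $v\ge T/(8L)$. At least one test is needed to distinguish $\emptyset$ from $\mathbf R^d$. We may therefore assume that $r=\lfloor v^{1/3}\rfloor\ge8$.

Draw $x$ from $\mu$ conditioned on $\{D<s\}$. In the notation of Lemma 3, take the first rational $u$ in a fixed enumeration with $x\in H_u$ and $\mu(H_u)<s$. Multiply $u$ by an independent uniform number in $[1,2]$, and let $\nu$ be its law. This law has no atoms. The function
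$$\phi(y)=\nu\{u:y\in H_u\}$$
is upper semicontinuous and satisfies $\mu(\phi)\le s$.

Let $K$ be the convex hull of the open set $\{\phi<1/r\}$. Then $E_0=K^c$ is an exit set, and $\mu(E_0)\le rs$. A halfspace containing a convex combination of points contains one of them. By Carathéodory's theorem, $\phi\le(d+1)/r$ on $K$.

By (VC), choose $rk$ distinct points whose empirical measure is within $1/(2r)$ of $\nu$ on all halfspaces and relatively open simplices. Partition them by Matoušek's theorem. There are at least $r/2$ simplices $\Delta_i$, and each satisfies $\nu(\Delta_i)\ge1/(2r)$. The exit sets
$$E_i=E_0\cup\bigcup_{u\in\Delta_i}H_u$$
therefore have mass at least $vs/(2r)\ge r^2s/2$. Since $r\ge8$ and $s\ge\delta$, no value of $\hat p$ has the accuracy in (4.1) for both $E_0$ and $E_i$.

Fix $y\in K$. If $y\in E_i$, then either $\bar y^\perp$ crosses $\Delta_i$, or $y\in H_u$ for all $u\in\Delta_i$. The second alternative holds for at most $r[\phi(y)+1/(2r)]\le d+2$ indices. Hence $y$ distinguishes $E_i$ from $E_0$ for at most a fraction $Cr^{-1/(d+1)}$ of the indices. A point outside $K$ never distinguishes them.

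Run a procedure on $E_0$ and on a uniformly chosen $E_i$, using the same random numbers. By (4.1), the outputs differ with probability at least $1/3$. They can differ only if a point tested in the run on $E_0$ distinguishes the two sets. Thus $CQr^{-1/(d+1)}\ge1/3$, which is the lower bound. ∎

**Corollary 1.** *For any increment law on $\mathbf R^d$, the following are equivalent as $\delta\to0$:*

*(i) $T_1(\delta)=\delta^{-o(1)}$;*

*(ii) $Q_1(\delta)=\delta^{-o(1)}$;*

*(iii) $\max_{n\le\delta^{-a}}Q_n(\delta)=\delta^{-o(1)}$ for every $a>0$.*

*Proof.* If $n\le\delta^{-a}$, then $T_1(\delta/n)\le T_1(\delta^{1+a})$. Hence (i) implies (iii) by Theorems 2 and 3. Clearly (iii) implies (ii), and (ii) implies (i) by Theorem 3. ∎

### 4.2. Sample sizes and dominating halfspaces

Corollary 1 counts only membership tests. The next result accounts for the whole simulation.

**Corollary 2.** *Suppose (2.1) holds with $\delta/n$ in place of $\delta$, and let $0<\epsilon,\eta<1$. Put*
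$$B=\tau e^{(\log L)^2}\log(3n/\eta).$$
*For any exit sets $E_1,\dots,E_n$, the SISR procedure achieves (2.3) with at most $n\epsilon^{-2}B^C$ sample paths and $n^2\epsilon^{-2}B^C$ operations.*

*Proof.* For $k\le n$ we have $T_1(\delta/k)\le T_1(\delta/n)\le\tau$. Substitute the bound of Theorem 2 into Theorem 1. ∎

Taking $\eta=\epsilon^2\delta^2$ shows that $\min(\hat\alpha,1)$ has mean squared error at most $8\epsilon^2\alpha^2$ whenever $\alpha\ge\delta$.

Theorem 2 also reduces multivariate exit probabilities to tails of one-dimensional projections.

**Corollary 3.** *Let $E$ be an exit set, and let $\beta=\sup_{H\subset E}P\{S_n\in H\}$, the supremum being over closed halfspaces. If $0<\beta\le e^{-3}$, then*
$$\beta\le P\{S_n\in E\}\le2\beta\,[2T_1(\beta/n)]^C\exp\{C(\log\log\beta^{-1})^2\}.$$
*If condition (i) of Corollary 1 holds, then $P\{S_n\in E\}=\beta^{1-o(1)}$ as $\beta\to0$, uniformly over exit sets and over $n\le\beta^{-a}$, for each fixed $a>0$.*

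*Proof.* On $E$ we have $D_n\le\beta$, so $\mu_n(E)\le2\beta T_n(\beta)$. Apply Theorem 2. ∎

## 5. Examples and discussion

### 5.1. Dependent coordinates with arbitrary tails

**Example 1.** Let $X=(\phi_1(W_1),\dots,\phi_d(W_d))$, where the $\phi_i$ are arbitrary monotone real functions. Suppose $W$ has density $e^{-V}$, where $V$ is continuously differentiable and, for some $\kappa\ge1$,
$$|\nabla V(w)|\le\kappa(1+|w|)^\kappa,\qquad V(w)\ge|w|^{1/\kappa}-\kappa.\tag{5.1}$$
A nonsingular normal vector satisfies (5.1). So does the coordinatewise inverse hyperbolic sine of a nonsingular Student vector, for which $\nabla V$ is bounded and $V$ grows at least linearly. The example thus includes both copulas with any marginals. One coordinate may be Pareto, another Weibull or log-normal, and a third discrete. Constants in this example may also depend on $\kappa$.

A closed halfspace containing $\phi(w)$ contains the image under $\phi$ of an orthant with vertex $w$. Consider the cube of side $(1+|w|)^{-\kappa}$ at the vertex of this orthant. On it $V$ varies by at most $C$, so
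$$D_1(\phi(w))\ge ce^{-V(w)}(1+|w|)^{-\kappa d}.$$
Draw $w$ with independent standard Cauchy coordinates, and put
$$Y=\phi(w),\qquad \rho=\pi^de^{-V(w)}\prod_{i=1}^d(1+w_i^2).$$
Then $\rho\le C(1+|w|)^{(\kappa+2)d}D_1(Y)$. Also $\rho\le\delta/n$ when $|w|\ge C[\log(n/\delta)]^\kappa$. The hypothesis of Corollary 2 therefore holds with $\tau=[\log(n/\delta)]^C$.

For fixed $\epsilon$ and $\eta$, it follows that
$$n\exp\{C[\log\log(n/\delta)]^2\}$$
sample paths suffice for (2.3). This holds for both probabilities in (1.1), uniformly in the marginals, the convex function $g$ and the threshold $b$. For probabilities that are at least a fixed negative power of $n$, the number of paths is $n^{1+o(1)}$.

### 5.2. Discrete and singular increments

**Example 2.** Suppose $X$ takes $k\ge2$ values, as in the bootstrap. Choose $Y$ uniformly among them and let $\rho=k\mu_1\{Y\}$. Since $D_1(y)\ge\mu_1\{y\}$, (2.1) holds with $\tau=k$ for every $\delta$. The bound of Corollary 2 does not depend on the locations or the probabilities of the atoms.

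**Example 3.** Heavy tails alone do not make the multivariate problem tractable. Let $X$ be uniform on the circle of radius $\exp(2^j)$ about the origin in $\mathbf R^2$ with probability $p_j$ proportional to $\exp(-2^j)$, $j\ge1$. An outer tangent halfplane to the $j$th circle has mass at most $\sum_{i>j}p_i\le p_j^2$. Hence $T_1(p_j^2)\ge1/(2p_j)$. By Corollary 1, no procedure based on membership tests achieves (4.1) with $\delta^{-o(1)}$ tests, even for $n=1$.

### 5.3. Other methods, related works and discussion

For light tails, efficient estimates of probabilities such as (1.1) have been built from dominating points [18], mixtures of exponential tilts [6] and SISR [7]. For heavy tails, Blanchet and Liu [3] treat multidimensional ruin under regular variation. Chen, Blanchet, Rhee and Zwart [8] treat events caused by several regularly varying jumps. Within their settings these methods, and those of [5], give sharper efficiency bounds than Corollary 2. They depend on a large deviation analysis of the event, which the present procedure does not need.

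Deo and Murthy [10] obtain logarithmic efficiency for black-box functions of an input vector of fixed dimension, under asymptotic homogeneity and conditions on the tails. Arief et al. [1] obtain certified bounds for monotone black-box events. Here the number of input variables grows with $n$, and Theorem 2 is what removes the cost of that growth.

Several ingredients have earlier sources.

- The quantity $T$ is a total sensitivity in the sense of Langberg and Schulman [15], and the upper bound in Theorem 3 is an instance of their sampling principle.
- The martingale analysis of resampling follows [5, 7].
- For uniform measures on convex bodies, the region of small depth is the wet part studied by Bárány and Larman [2]. Hayakawa, Lyons and Oberhauser [13] relate depth to random convex hulls for general laws.
- Geometric grids of quantiles are used for one-dimensional sums in [16, 19]. The counting of outcomes through successive doublings adapts Gusfield's argument for parametric shortest paths [12].
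- Splitting an increment law into a central part and a rare part goes back to Kolmogorov's uniform limit theorems [14]. Lemma 6 is related to the local tail bounds of Devroye and Lugosi [11], and the determinant argument in Lemma 5 is the usual construction of an Auerbach basis.

We know of no earlier bound like (3.1) for convolution powers of an arbitrary law.

The results have limitations. The dimension is fixed, and the exponents are large and have not been optimized, so the sample sizes are not practical recommendations. Theorem 1 pays for the depth at every time up to $n$, including time 1. It therefore gives no useful bound for a nonatomic law on a strictly convex curve, such as that of the pair $(Z,Z^2)$ in a self-normalized sum. Markov-dependent increments are not treated. Finally, the factor $\exp\{C(\log L)^2\}$ in (3.1) comes from the $O(\log L)$ doublings in Lemma 4. We do not know whether it can be replaced by a power of $L$.
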